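# An Agnostic Composition Theorem for Concept Classes of Constant VC Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a class $\mathcal C$ is efficiently learnable with $q$ equivalence queries, using hypotheses from a class of constant VC dimension. We show that the functions $f(g_1,\dots,g_m)$, with $g_i\in\mathcal C$ and $f$ arbitrary, are then efficiently learnable on-line *with no assumption on the labels*. If the best such function makes $\mathrm{OPT}$ mistakes, our algorithm makes at most $(1+\gamma)\mathrm{OPT}+\mathrm{poly}(m,q,1/\gamma)$ mistakes in expectation. Its time per trial is polynomial and does not depend on the number of trials. Over $T$ trials we obtain regret $\mathrm{poly}(m)\sqrt{qT\log T}$ in polynomial time. This applies to all combinations of halfspaces, or of constant-degree polynomial inequalities, on a grid of fixed dimension.

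The proof rests on a representation theorem. If the dual VC dimension of $\mathcal C$ is a constant $v$, then every bounded function of $m$ concepts is exactly a polynomial of degree at most $v$ in these concepts, and the absolute values of its coefficients sum to $O(m^{5v})$.

## 1 Introduction

In the on-line model of Littlestone [L88], a learner predicts the labels of an adversarial sequence of points and pays for each mistake. When the labels come from a concept in a known class, this is the same as exact learning from equivalence queries [A88]. In the *agnostic* version [BPS09] the labels are arbitrary, and the learner must do almost as well as the best concept in hindsight. The same classes are learnable in the two versions if running time is ignored. Much less is known about efficient agnostic learning.

A general source of efficient exact learners is the composition theorem of Ben-David, Bshouty and Kushilevitz [BBK97]. Let $\mathcal C^m$ be the class of all boolean functions of $m$ concepts from $\mathcal C$. They turn a small-space learner for $\mathcal C$, whose hypotheses have constant VC dimension, into a learner for $\mathcal C^m$ whose complexity is polynomial in $m$. This gave the first efficient exact learner for general polyhedral and semi-algebraic objects in fixed dimension. Bshouty [B98] removed the space requirement, and Bshouty and Mazzawi [BM06] studied attribute-efficient composition. Noise-tolerant results for composed classes are known in the PAC model, where the points are drawn from a fixed distribution [BGMST96, B98]. On-line learning with noise was studied for particular classes, such as rectangles [Aue93].

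The argument of [BBK97] depends on correct labels. It finds two differently labeled points that no current hypothesis separates, and infers that one of them is a counterexample for some component of the target. A wrong label invalidates this inference. One can restart a learner whenever it exceeds its mistake bound $Q$, but the resulting bound of about $Q\cdot\mathrm{OPT}$ says nothing at noise rate $1/Q$. The general conversions based on expert advice [CFHW96, BPS09] have good mistake bounds, but for $\mathcal C^m$ they use a number of experts that is in general exponential in $m$. See [AHR26] for recent work on the cost of such conversions.

We prove that composition is possible in the agnostic model, under the assumption of [B98] alone. Suppose that $\mathcal C$ is efficiently learnable with $q$ queries from a hypothesis class of constant VC dimension, and let $v$ bound the dual VC dimension of $\mathcal C$. For every $\gamma\in(0,1]$ we give a polynomial-time algorithm whose expected number of mistakes, on every sequence, is at most
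$$(1+\gamma)\,\mathrm{OPT}+O\!\left(\frac{m^{10v}\,q\log(2mq/\gamma)}{\gamma}\right).$$
We also obtain regret $O(m^{5v}\sqrt{qT\log T})$ over $T$ trials. To our knowledge, no algorithm with time polynomial in $m$ and regret $\mathrm{poly}(m,q)\,T^{1-\Omega(1)}$ was known in this generality. Every algorithm has regret $\Omega(\sqrt{\ell T})$ for $T\ge \ell$, where $\ell$ is the optimal mistake bound of $\mathcal C$ [BPS09]. So the dependence on $T$ is optimal up to the logarithm, and so is the dependence on $q$ when $q=O(\ell)$. We do not claim that the exponent of $m$ is optimal.

The main step is combinatorial. *Every function of $m$ concepts is a linear combination of products of at most $v$ of them, with coefficients of polynomial total size.* The degree bound by itself is the classical linear-algebra proof of Sauer's lemma [FP83, G97, S97]. That proof allows exponentially large coefficients, and it is the size of the coefficients that controls the effect of noise. Partial identification [WY16] and simplified inclusion–exclusion [GMPST15] give quasi-polynomial bounds for general set systems. Polynomial bounds were known for geometric families, through short inclusion–exclusion formulas [NW92] or decompositions into simple cells [CEGS91]. Our theorem needs only the VC dimension.

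As a consequence, agnostic learning of combinations of $m$ concepts reduces to agnostic learning of combinations of $v$ concepts. The reduction runs one copy of the given learner and puts no restriction on its hypotheses. The assumption on the hypothesis class is used only to build that learner. Under standard cryptographic assumptions it cannot be dropped there.

**Organization:** Section 2 fixes the notation and the models. Section 3 proves the representation theorem and the composition theorem. Section 4 gives applications, including the geometric ones. Section 5 treats changing targets, PAC learning, and the need for the assumption on the hypotheses. Appendix A applies the main combinatorial step to set systems of unbounded VC dimension.

## 2 Preliminaries

Boolean functions take values in $\{\pm1\}$. For a nonempty class $\mathcal C$ over a domain $X$, let $\mathcal C^m$ consist of all functions $f(g_1,\dots,g_m)$ with $g_i\in\mathcal C$ and $f:\{\pm1\}^m\to\{\pm1\}$. Let $\mathcal C^\star=\bigcup_m\mathcal C^m$.

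### 2.1 VC Dimension and Duality

The VC dimension of a set $P\subseteq\{\pm1\}^m$ is the largest number of coordinates on which $P$ realizes all sign patterns. It does not increase when $P$ is projected to a subset of the coordinates. Sauer's lemma gives
$$\text{VC-dim}(P)\le v\quad\Longrightarrow\quad |P|\le(m+1)^v. \tag{1}$$
The VC dimension of a class is defined in the same way, with the points of $X$ as coordinates. In the dual class $\mathcal C^\perp$ the concepts are the coordinates. Thus $\text{VC-dim}(\mathcal C^\perp)\le v$ means that every set
$$\{(g_1(x),\dots,g_m(x)):x\in X\},\qquad g_1,\dots,g_m\in\mathcal C, \tag{2}$$
has VC dimension at most $v$. It is well known that $\text{VC-dim}(\mathcal C^\perp)<2^{\text{VC-dim}(\mathcal C)+1}$ (see [BBK97, Claim 1]). Throughout, $v\ge1$ is an integer.

### 2.2 The Learning Models

An equivalence query $h$ is answered by YES if $h$ equals the target, and otherwise by a point where the two differ. We say that $\mathcal C$ is *$(q,B)$-learnable by $\mathcal H$* if some deterministic algorithm, for every target in $\mathcal C$ and every choice of counterexamples, receives YES within $q$ queries from $\mathcal H$ and within time $B$. We let $B$ also bound the length of a point and the time needed to evaluate a hypothesis. Queries are written in a representation in which every string denotes a member of $\mathcal H$, so they remain in $\mathcal H$ even when the algorithm is given false answers. Note that $\mathcal C\subseteq\mathcal H$. Hence a constant bound on $\text{VC-dim}(\mathcal H)$ gives a constant bound on $\text{VC-dim}(\mathcal C^\perp)$.

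In trial $t$ of the *agnostic on-line model*, the learner receives $x_t\in X$, outputs $p_t\in[-1,1]$, and then receives $y_t\in\{\pm1\}$. Its *loss* is
$$L=\sum_t \frac{1-y_tp_t}{2}.$$
This is the expected number of mistakes if it predicts $+1$ with probability $(1+p_t)/2$. Our algorithms compute $p_t$ deterministically, and our bounds hold for every sequence. The *regret* against a class is $L$ minus the least number of mistakes of a member of the class. For $\mathcal C^m$ this least number is denoted $\mathrm{OPT}_m$.

### 2.3 Products and Conjunctions

The *weight* of a linear combination is the sum of the absolute values of its coefficients. The weight of a polynomial is its weight as a combination of monomials. Let
$$\Pi_v(\mathcal C)=\{\pm g_1g_2\cdots g_j:\ 0\le j\le v,\ g_i\in\mathcal C\}.$$
This class is contained in $\mathcal C^v$ and contains the constants $\pm1$.

A *literal* on $\{\pm1\}^m$ is the $0/1$ indicator of a condition $\xi_i=b$. A *conjunction of length $k$* is a product of $k$ literals. The empty conjunction is the constant $1$.

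## 3 The Agnostic Composition Theorem

**Theorem 1** *Fix constants $D$ and $v$. Let $\mathcal C$ be $(q,B)$-learnable by $\mathcal H$, where $\text{VC-dim}(\mathcal H)\le D$ and $\text{VC-dim}(\mathcal C^\perp)\le v$. There is an on-line algorithm that, given $m\ge1$ and $\gamma\in(0,1]$, has loss*
$$L\le(1+\gamma)\,\mathrm{OPT}_m+O\!\left(\frac{m^{10v}\,q\log(2mq/\gamma)}{\gamma}\right)$$
*on every sequence of labeled points. Its time per trial is polynomial in $m,q,B$ and $1/\gamma$.*

The proof has three parts. We first show that every member of $\mathcal C^m$ is $W$ times an average of members of $\Pi_v(\mathcal C)$, where $W=O(m^{5v})$. We then show that a learner for $\Pi_v(\mathcal C)$ becomes a learner for $\mathcal C^m$ when its predictions are scaled by about $W$ and truncated. Finally, we build a learner for $\Pi_v(\mathcal C)$ from the exact learner for $\mathcal C$.

### 3.1 A Representation of Small Weight

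**Theorem 2** *For every $v\ge1$ there is an integer $c_v$ with the following property. If $m\ge1$ and $P\subseteq\{\pm1\}^m$ has VC dimension at most $v$, then every $F:P\to[-1,1]$ agrees on $P$ with a polynomial of degree at most $v$ and weight at most $c_vm^{5v}$.*

The idea is to replace a function of $m$ coordinates by a combination of functions of about $\sqrt m$ coordinates each, at a cost of $|P|^2$ in weight. We then treat each of these functions on its own projection of $P$. By Sauer's lemma the projections are much smaller, so the exponents of the successive costs form a geometric series.

The first claim is the classical degree bound [FP83, G97, S97]. We use it only for bounded $m$.

**Claim 1** *For $P$ and $F$ as in Theorem 2, some polynomial of degree at most $v$ and weight at most $2^{(v+2)m}$ agrees with $F$ on $P$.*

**Proof:** Extend $F$ by zero to the whole cube. Its multilinear expansion has coefficients in $[-1,1]$, and hence weight at most $2^m$. On every set $S$ of $v+1$ coordinates some pattern $a$ is missing from $P$, so $\prod_{i\in S}(1+a_i\xi_i)=0$ on $P$. This identity expresses $\prod_{i\in S}\xi_i$ as a signed sum of fewer than $2^{v+1}$ monomials of lower degree. The same then holds for every multilinear monomial of degree greater than $v$. At most $m$ rounds of such substitutions bring the degree down to $v$. $\square$

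The next claim is the shortening step, and it makes no assumption on the VC dimension. Its use of the majority vector is related to the halving arguments in [WY16].

**Claim 2** *Let $P\subseteq\{\pm1\}^m$ have $N\ge1$ points. Let $r\ge2$ and $\alpha\ge1$ satisfy $r^\alpha\ge2m+1$. Every $F:P\to[-M,M]$ agrees on $P$ with a linear combination of conjunctions of length at most $r\ln N$, of weight at most $MN^\alpha$. If $F$ is integer-valued, the coefficients can be taken to be integers.*

**Proof:** We use induction on $N$, for all $M$ at once. If $N=1$, take a multiple of the empty conjunction. Let $N\ge2$. For each coordinate $i$, let $\mu_i$ be a most frequent value of $\xi_i$ on $P$, and put $P_i=\{\xi\in P:\xi_i\ne\mu_i\}$.

*Case 1: $|P_i|\ge N/r$ for some $i$.* Both $P_i$ and $P\setminus P_i$ are nonempty and have at most $(1-1/r)N$ points. Represent $F$ on each of them by induction, multiply each representation by the literal that defines its part, and add. The lengths are at most
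$$1+r\ln\big((1-1/r)N\big)\le r\ln N.$$
The weight is at most $M|P_i|^\alpha+M(N-|P_i|)^\alpha\le MN^\alpha$.

*Case 2: $|P_i|<N/r$ for all $i$.* Let $\mu=(\mu_1,\dots,\mu_m)$. Put $c=F(\mu)$ if $\mu\in P$, and $c=0$ otherwise. For $\xi\in P_i$, let $F_i(\xi)=F(\xi)-c$ if $i$ is the first coordinate in which $\xi$ differs from $\mu$, and let $F_i(\xi)=0$ otherwise. Then $|F_i|\le2M$, and for every $\xi\in P$,
$$F(\xi)=c+\sum_{i\,:\,\xi\in P_i}F_i(\xi).$$
For each nonempty $P_i$, represent $F_i$ on $P_i$ by induction and multiply by the literal $\xi_i=-\mu_i$. The product vanishes outside $P_i$. Adding these products and the constant $c$ gives a representation of $F$.

The lengths are at most $1+r\ln(N/r)\le r\ln N$. Since $N\ge2$, some $P_i$ is nonempty, and so $N/r>1$. The weight is therefore at most
$$M+2Mm(N/r)^\alpha\le M(2m+1)(N/r)^\alpha\le MN^\alpha.$$
Both cases preserve integrality. $\square$

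**Proof of Theorem 2:** For a pair $(P,F)$ as in the theorem, consider the least weight of a polynomial of degree at most $v$ that agrees with $F$ on $P$. Let $w(m)$ be the supremum of this quantity over all pairs with at most $m$ coordinates. By Claim 1, $w(m)\le2^{(v+2)m}$.

Let $m\ge2$, and apply Claim 2 with $\alpha=2$ and $r=\sqrt{2m+1}$. By (1), $F$ is a combination of weight at most $(m+1)^{2v}$ of conjunctions of length at most
$$m'=\big\lfloor v\sqrt{2m+1}\,\ln(m+1)\big\rfloor.$$
Each conjunction is a $0/1$ function on a projection of $P$ to at most $m'$ coordinates. That projection has VC dimension at most $v$. So the conjunction agrees on $P$ with a polynomial of degree at most $v$ and weight at most $w(m')$. Hence
$$w(m)\le(m+1)^{2v}\,w(m').$$
Choose $m_0=m_0(v)\ge2$ so that $1\le m'\le m^{0.55}$ and $(m+1)^2\le m^{2.25}$ whenever $m>m_0$. Put $c_v=2^{(v+2)m_0}$. For $1\le m\le m_0$, Claim 1 gives $w(m)\le c_v$. For $m>m_0$, induction gives
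$$w(m)\le m^{2.25v}\cdot c_v\,m^{2.75v}=c_vm^{5v}.\qquad\square$$

**Remark:** The degree is optimal, and the exponent is optimal up to a constant factor. For $m\ge v$, let $P$ consist of the vectors with at most $v$ negative entries. It has as many points as there are multilinear monomials of degree at most $v$, so representations by these monomials are unique. The indicator of $(1,\dots,1)$ is
$$\sum_{|S|\le v}(-1)^{|S|}\prod_{i\in S}\frac{1-\xi_i}{2}.$$
It has degree $v$ and weight at least $2^{-v}\binom mv$.

### 3.2 From $m$ Concepts to $v$ Concepts

From now on, $W=c_vm^{5v}$. Let $\mathcal B$ be any on-line algorithm with predictions in $[-1,1]$, and let $\gamma\in[0,1]$. The algorithm COMPOSE handles each trial as follows. Scaling and truncating a prediction in this way is familiar from online boosting [BCHM20].

1. Receive $x$, and compute the prediction $s$ of $\mathcal B$ on $x$.
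2. Put $z=(1+\gamma)Ws$. Output the point $p$ of $[-1,1]$ nearest to $z$.
3. Receive $y$. If $yz<1$, give $y$ to $\mathcal B$, and call the trial *forwarded*. Otherwise return $\mathcal B$ to the state it had before Step 1.

**Theorem 3** *Let $\text{VC-dim}(\mathcal C^\perp)\le v$. Suppose that $\mathcal B$ has regret at most $\rho$ against $\Pi_v(\mathcal C)$ on every sequence of at most $U$ trials. Consider a run of COMPOSE with loss $L$ and with $u\le U$ forwarded trials. If some $F\in\mathcal C^m$ makes $E$ mistakes on this run, then*
$$L+\frac{\gamma u}{2}\le(1+\gamma)(E+W\rho). \tag{3}$$
*In particular, for $\gamma=0$, the regret of COMPOSE against $\mathcal C^m$ over $U$ trials is at most $W\rho$.*

**Proof:** Write $F=f(g_1,\dots,g_m)$ and apply Theorem 2 to $f$ on the set (2). This gives an identity $F=\sum_ja_jG_j$ on $X$, with $G_j\in\Pi_v(\mathcal C)$, $a_j\ge0$ and $\sum_ja_j\le W$. By adding equal multiples of the constants $+1$ and $-1$, we may assume that $\sum_ja_j=W$.

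All sums over $t$ below range over the forwarded trials. These are the only trials that $\mathcal B$ remembers, so $\sum_ty_t(G_j(x_t)-s_t)\le2\rho$ for every $j$. Multiply by $(1+\gamma)a_j$ and sum over $j$ to get
$$(1+\gamma)\sum_ty_tF(x_t)-\sum_ty_tz_t\le2(1+\gamma)W\rho.$$
The first sum is at least $u-2E$. In a trial that is not forwarded we have $p=y$, so there is no loss. In a forwarded trial we have $yz\le yp$. Hence the second sum is at most $u-2L$. Substituting these two bounds gives (3). $\square$

### 3.3 Learning Products of $v$ Concepts

We use multiplicative weights [LW94], with experts that guess the labels given to an exact learner, as in [CFHW96, BPS09]. Sauer's lemma will keep the number of experts polynomial.

Fix $0<\eta\le1/2$, and consider the following scheme. It starts with experts whose weights sum to $1$. In each trial every expert is divided into parts, each of which receives a *share* of its weight, the shares summing to $1$. Each part casts a vote $e\in[-1,1]$, and the prediction $s_t$ is the weighted average of the votes. The weight of each part is then multiplied by $1+\eta y_te$. Some parts may be deleted, and the others are the experts of the next trial.

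**Claim 3** *Suppose that a line of descent survives $u$ trials and casts the votes $e_1,\dots,e_u$. If its initial weight times the product of its shares is at least $\exp(-\Lambda)$, then*
$$\sum_{t\le u}y_t(e_t-s_t)\le\frac{\Lambda}{\eta}+\eta u.$$

**Proof:** Trial $t$ multiplies the total weight by at most $1+\eta y_ts_t$. So the final total is at most $\exp(\eta\sum_ty_ts_t)$. Since $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$, the given line ends with weight at least $\exp(-\Lambda+\eta\sum_ty_te_t-\eta^2u)$. Compare the two bounds. $\square$

Let $A$ be the exact learner for $\mathcal C$. A *node of level $t$* consists of a string $b\in\{\pm1\}^t$ and a suspended run of $A$ whose pending query $h$ satisfies $h(x_i)=b_i$ for all $i\le t$. We write $h_\nu$ for the pending query of a node $\nu$. The only node of level $0$ is the *root*, where $A$ has just asked its first query.

An expert is a tuple $(\sigma;\nu_1,\dots,\nu_j)$, where $\sigma\in\{\pm1\}$, $0\le j\le v$, and the $\nu_i$ are nodes of the current level. Initially there are $2v+2$ experts, of equal weight. The algorithm PRODUCTS handles trial $t$ as follows.

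1. Receive $x_t$. For each node $\nu$ of level $t-1$, form the two *candidates* $(\nu,\beta)$, $\beta=\pm1$. A candidate has share $t/(t+1)$ if $\beta=h_\nu(x_t)$, and share $1/(t+1)$ otherwise.
2. Divide each expert $(\sigma;\nu_1,\dots,\nu_j)$ into $2^j$ parts, one for each choice of candidates $(\nu_i,\beta_i)$. The share of a part is the product of the shares of its candidates. Its vote is $\sigma\beta_1\cdots\beta_j$.
3. Output the weighted average of the votes, receive $y_t$, and update the weights as in the scheme above.
4. For each candidate $(\nu,\beta)$, append $\beta$ to the string of $\nu$ and copy its run. While the pending query disagrees with the extended string at some $x_i$, $i\le t$, give $A$ the first such $x_i$ as a counterexample. Delete the candidate if the run halts, exceeds $q$ queries, or exceeds time $B$. Otherwise it becomes a node of level $t$.
5. Delete every part that uses a deleted candidate.

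The two experts with $j=0$ are never deleted, so the average is always defined.

**Claim 4** *Let $\Lambda(U)=\ln(2v+2)+vq\ln(U+1)$, and let $1/\eta\ge 2$ be an integer. On every sequence of at most $U$ trials, the regret of PRODUCTS against $\Pi_v(\mathcal C)$ is at most*
$$\rho=\frac12\left(\frac{\Lambda(U)}{\eta}+\eta U\right).$$
*For constant $D$ and $v$, its time per trial is polynomial in $U,q,B$ and $\log(1/\eta)$.*

**Proof:** Let $g\in\mathcal C$, and follow from the root the candidates with $\beta=g(x_t)$. Every counterexample given to $A$ on this path is correct for the target $g$. So the path is never deleted, and $A$ receives at most $q-1$ counterexamples along it. Each use of the share $1/(t+1)$ for a label $\beta\neq h_\nu(x_t)$ causes at least one counterexample. Over $u\le U$ trials, the product of the shares on the path is therefore at least
$$U^{-(q-1)}\prod_{t\le u}\frac{t}{t+1}\ge(U+1)^{-q}.$$
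For $G=\sigma g_1\cdots g_j$, the paths of $g_1,\dots,g_j$ define a line of descent that votes $G(x_t)$ in every trial. Claim 3 applies to it with $\Lambda=\Lambda(U)$, and gives the regret bound.

Distinct nodes of level $t$ have distinct strings, and each string is realized on $x_1,\dots,x_t$ by a member of $\mathcal H$. By (1) there are at most $(U+1)^D$ nodes in a level, and so at most $(2v+2)(U+1)^{Dv}$ experts. Step 4 takes $\mathrm{poly}(U,q,B)$ time per candidate. After trial $t$ the weights are at most $2^t$ and have the common denominator $(2v+2)((t+1)!)^v\eta^{-t}$. Hence exact arithmetic takes polynomial time. $\square$

### 3.4 Completing the Proof

**Proof of Theorem 1:** By decreasing $\gamma$ by a factor of at most $2$, we may assume that $1/\gamma$ is an integer. Put $\eta=\gamma/(4W)$, and choose an integer $U$ such that
$$U\ge\frac{16W^2\Lambda(U)}{\gamma^2},\qquad U=O\!\left(\frac{m^{10v}q\log(2mq/\gamma)}{\gamma^2}\right). \tag{4}$$
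Run COMPOSE with $\mathcal B=$ PRODUCTS, and restart both whenever $U$ trials have been forwarded. The restarts divide the sequence into *blocks*. The bound on the time follows from Claim 4.

By Claim 4 and (4),
$$(1+\gamma)W\rho\le2W\rho=\frac{4W^2\Lambda(U)}{\gamma}+\frac{\gamma U}{4}\le\frac{\gamma U}{2}.$$
Fix $F\in\mathcal C^m$. Consider a block with $u$ forwarded trials, in which our loss is $L'$ and $F$ makes $E'$ mistakes. By (3),
$$L'\le(1+\gamma)E'+\frac{\gamma(U-u)}{2}. \tag{5}$$
Every block except possibly the last has $u=U$. Summing over the blocks, with the best $F$, gives $L\le(1+\gamma)\mathrm{OPT}_m+\gamma U/2$. $\square$

**Corollary 4** *Under the assumptions of Theorem 1, there is an algorithm that is given only $T\ge2$, runs in time $\mathrm{poly}(T,q,B)$, and on every sequence of $T$ trials satisfies*
$$L\le\mathrm{OPT}_m+O\big(m^{5v}\sqrt{qT\log T}\big)$$
*for all $m\ge1$ simultaneously.*

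**Proof:** The bound is trivial if $\Lambda(T)>T$ or $m>T$. Otherwise use Claim 4 with $U=T$ and with $1/\eta$ an integer of order $\sqrt{T/\Lambda(T)}$, at least $2$. This gives $\rho=O(\sqrt{qT\log T})$. Run a separate copy of COMPOSE, with $\gamma=0$, for each power of two $m\le2T$. By Theorem 3 each copy satisfies the required bound for its own $m$. Combine the copies by Claim 3, with no divisions or deletions. This adds $O(\sqrt{T\log T})$ to the loss. Finally, rounding $m$ up to a power of two changes only the constant. $\square$

## 4 Applications

**Geometric concepts.** Maass and Turán [MT94] learn halfspaces over $\{0,\dots,n\}^d$ with $O(d^2(\log d+\log n))$ equivalence queries. Their algorithm is deterministic, uses halfspaces as hypotheses, and runs in time polynomial in $d$ and $\log n$.

**Corollary 5** *Fix $d$ and $k$. Let $\mathcal C$ be the class of concepts over $\{0,\dots,n\}^d$, $n\ge2$, defined by one polynomial inequality of degree at most $k$. Then $\mathcal C^m$ can be learned with loss*
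$$(1+\gamma)\mathrm{OPT}_m+\mathrm{poly}(m,\log n,1/\gamma)$$
*in time $\mathrm{poly}(m,\log n,1/\gamma)$ per trial. It can also be learned with regret $\mathrm{poly}(m)\sqrt{T\log n\log T}$ in time $\mathrm{poly}(T,\log n)$.*

**Proof:** Map each point to the vector of its monomials of degree at most $k$. The concepts become halfspaces over a grid of constant dimension and side $n^k$. So [MT94] gives a learner with $q=O(\log n)$ whose hypotheses have constant VC dimension. Apply Theorem 1 and Corollary 4. $\square$

**Exact learning with false counterexamples.** Suppose that the answer YES is always correct, but that a reported counterexample may be a point on which the query agrees with the target.

**Corollary 6** *Under the assumptions of Theorem 1, if at most $k$ counterexamples are false, then $\mathcal C^m$ is exactly learnable by $\mathcal H^\star$ with*
$$2(1+\gamma)k+O\big(m^{10v}q\log(2mq/\gamma)/\gamma\big)$$
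*queries. The learner does not need to know $k$, and its time per query is $\mathrm{poly}(m,q,B,1/\gamma)$.*

**Proof:** The next prediction $p(x)$ of the algorithm of Theorem 1 depends on $x$ only through the values $h_\nu(x)$. So $h=\operatorname{sign}p$, with $\operatorname{sign}0=1$, belongs to $\mathcal H^\star$ and can be evaluated in polynomial time. Ask $h$, and treat a reported counterexample $x$ as a trial with label $-h(x)$. Each such trial has loss at least $1/2$, and the target errs on at most $k$ of them. $\square$

The case $k=0$ recovers the polynomial learnability of $\mathcal C^\star$ proved in [BBK97, B98].

**Explicit classes.** When the concepts can be listed, no exact learner is needed. We state this for the coordinate functions, in which case $\mathcal C^m$ is the class of functions of $m$ variables.

**Corollary 7** *Fix $v$, and let $X\subseteq\{\pm1\}^n$, $n\ge2$, have VC dimension at most $v$. Functions of $m$ of the $n$ variables can be learned over $X$ with loss*
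$$(1+\gamma)\mathrm{OPT}_m+O\big(m^{10v}(\log n)/\gamma\big)$$
*in time $n^v\cdot\mathrm{poly}(m,\log n,1/\gamma)$ per trial. The learner does not need to know $X$.*

**Proof:** The coordinate functions on $X$ have dual VC dimension at most $v$. Let $\mathcal B$ be the scheme of Claim 3 with one undivided expert for each signed multilinear monomial of degree at most $v$, all of equal weight. Repeat the proof of Theorem 1 with $\Lambda=\ln(2(n+1)^v)$ and $U=\lceil16W^2\Lambda/\gamma^2\rceil$. $\square$

## 5 Extensions

**Changing targets.** The algorithm of Theorem 1 also competes with a sequence of members of $\mathcal C^m$ that changes $k$ times. If this sequence makes $E$ mistakes, then
$$L\le(1+\gamma)E+(k+1)U,$$
with $U$ as in (4). Indeed, every block has loss at most $U$. Apart from the last block and the at most $k$ blocks that contain a change, (5) applies with $u=U$.

**The PAC model.** Here it is enough to be able to find consistent hypotheses, and the sample size does not depend on $q$. We make the usual measurability assumptions.

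**Theorem 8** *Fix $D$ and $v$, and let $\text{VC-dim}(\mathcal H)\le D$ and $\text{VC-dim}(\mathcal C^\perp)\le v$. Suppose that members of $\mathcal H$ can be evaluated in polynomial time. Suppose also that a polynomial-time procedure finds a member of $\mathcal H$ consistent with any sample labeled by a member of $\mathcal C$. Then, for every distribution on $X\times\{\pm1\}$, one can compute in polynomial time, from*
$$M=O\big(m^{10v}\log(2/\delta)/\varepsilon^2\big)$$
*examples, a randomized classifier whose error is, with probability at least $1-\delta$, at most $\varepsilon$ more than the infimum of the errors in $\mathcal C^m$.*

**Proof:** Extend label strings along the sample, one point at a time. Keep a string only if the procedure returns a consistent member of $\mathcal H$ within its time bound. By (1), at most $(M+1)^D$ strings are kept at any stage. Every labeling by a member of $\mathcal C$ is among them. Let $\mathcal H_0$ be the set of hypotheses returned at the last stage.

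By linear programming, minimize $\sum_i|y_i-z(x_i)|/2$ over all polynomials $z$ of degree at most $v$ and weight at most $W$ in the members of $\mathcal H_0$. By Theorem 2, the minimum is at most the number of sample errors of any $F\in\mathcal C^m$.

Every such $z$ lies in $W$ times the convex hull of $\Pi_v(\mathcal H)$, a class of constant VC dimension. The standard Rademacher bounds for VC classes, convex hulls and Lipschitz losses [BaM02] therefore apply. With probability $1-\delta/2$, the empirical and true means of $|y-z(x)|$ differ by $O(W\sqrt{\log(2/\delta)/M})$ for all these $z$. Apply Hoeffding's inequality to one nearly optimal $F$. Finally, truncate the minimizer to $p\in[-1,1]$. The resulting randomized classifier has error $\mathbf E|y-p|/2\le\mathbf E|y-z|/2$, which proves the bound. $\square$

**The assumption on the hypotheses.** In Theorem 1, bounds on the VC dimensions of $\mathcal C$ and $\mathcal C^\perp$ cannot replace the bound for $\mathcal H$, even for $m=1$.

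**Claim 5** *Assume that parity examples with noise rate $1/4$ are computationally indistinguishable from uniformly labeled examples. Assume also that there is a perfectly binding, computationally hiding, non-interactive commitment scheme. Then some class $\mathcal C$ with $\text{VC-dim}(\mathcal C)\le1$ and $\text{VC-dim}(\mathcal C^\perp)\le1$ is exactly learnable in polynomial time, but no polynomial-time algorithm for it has loss at most $\frac32\mathrm{OPT}_1+\mathrm{poly}(n)$. Here $n$ is the security parameter.*

**Proof:** For each commitment $c$ to a vector $a\in\mathbb F_2^n$, take the concept that equals $-1$ at $(c',x)$ exactly when $c'=c$ and $\langle a,x\rangle=1$. By binding, distinct concepts are negative on disjoint sets. So both dimensions are at most $1$. An exact learner obtains $c$ from a counterexample to the constant $+1$, and then uses Gaussian elimination.

Suppose that an algorithm with the stated loss exists. Run it on a sufficiently large polynomial number of points $(c,x)$ with noisy parity labels. With high probability its average loss is at most $0.4$. By hiding, this remains true when $c$ is replaced by a commitment to the zero vector. On uniform labels, however, its average loss is concentrated near $1/2$. This distinguishes noisy parity examples from uniformly labeled ones. $\square$

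## A Set Systems of Unbounded VC Dimension

Goaoc et al. [GMPST15] showed that any $m$ sets whose Venn diagram has $N$ regions admit an inclusion–exclusion formula with $N^{O(\log^2m)}$ terms and coefficients $\pm1$. Claim 2 gives a doubly logarithmic exponent for the total weight, if other integer coefficients are allowed.

**Theorem 9** *Let $A_1,\dots,A_m$ be sets with $N\ge2$ membership patterns, where the pattern "in none of the sets" is always counted. There are integers $a_S$ such that*
$$\mathbf 1_{A_1\cup\dots\cup A_m}=\sum_{1\le|S|\le2\ln N}a_S\,\mathbf 1_{\bigcap_{i\in S}A_i},\qquad \sum_S|a_S|\le N^{O(\log\log(m+N+16))}.$$

**Proof:** Let $P$ be the set of patterns, and let $F$ be the indicator of the union, viewed as a function on $P$. Every projection of $P$ has at most $N$ points. Put $k_0=\max\{81,(\ln N)^4\}$.

Suppose that $F$ has been written as an integer combination of $0/1$ functions of at most $k$ coordinates each. Initially $k=m$. If $k>k_0$, apply Claim 2 to each term on its own projection, with $\alpha=2$ and $r=\sqrt{2k+1}$. The weight grows by a factor of at most $N^2$. The new terms are conjunctions of length at most $\sqrt{3k}\cdot k^{1/4}\le k^{7/8}$. After $O(\log\log(m+16))$ rounds we have $k\le k_0$.

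Apply Claim 2 once more, with $r=2$ and $\alpha=\log_2(2k_0+1)=O(\log\log(N+16))$. This costs a factor of $N^\alpha$ and leaves conjunctions of length at most $2\ln N$. Expanding the literals $1-\mathbf 1_{A_i}$ costs a further factor of at most $2^{2\ln N}\le N^2$. The constant term of the result is the value of $F$ on the pattern "in none of the sets", which is zero. $\square$
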